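# When Does Tensor Power Iteration on a Hypergraph Network Need Regularization? A Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract.** Higher-order orthogonal iteration (HOOI) is the standard power method for extracting communities from the adjacency tensor of a hypergraph. On sparse hypergraphs, Ke, Shi and Xia truncate the rows of every iterate, because their analysis requires it. We ask whether the algorithm itself requires it. For $m$-uniform degree-corrected block models with $m\ge3$ and bounded degree heterogeneity, we identify a critical degree $d_*\asymp(\log n/\log\log n)^{(m-2)/(m-1)}$. Above $(1+\varepsilon)d_*$, unregularized HOOI from an independent warm start converges linearly to a consistent estimate. Operator-norm analyses need degree at least of order $n^{(m-2)/2}$.

For one community, and for two symmetric communities, the threshold is sharp, constant included. Below $(1-\varepsilon)d_*$, HOOI started at the truth leaves it within $\lceil2\log\log n\rceil$ iterations. We compute the constant in closed form for one community. There the breakdown is caused by a single hub when $m=3$, and by a hyperedge made of $m$ hubs when $m\ge4$.

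## 1 Introduction

A hypergraph network records interactions among $m\ge3$ subjects at a time, and its communities are encoded in a low-rank factor of its adjacency tensor. The usual way to compute such a factor is higher-order orthogonal iteration (HOOI) [6]. Ke, Shi and Xia [9] built their method Tensor-SCORE on a regularized version, reg-HOOI, which truncates large rows at each step. They introduced the truncation because their analysis could not otherwise control the rows. This leaves open what the unmodified algorithm does.

There is a good reason to distrust it. With $n$ nodes and average degree of order $d$, the signal tensor has operator norm of order $dn^{1-m/2}$, whereas a single hyperedge has norm of order one. When $d\ll n^{(m-2)/2}$, any one hyperedge gives a better rank-one fit than the signal does.

We show that HOOI nevertheless stays with the signal far below this scale, and we find where it stops doing so. For the Erdős–Rényi hypergraph, the iteration started at the truth remains consistent at all times above, and not below, the degree

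$$
d_*=\Big(\frac{m-1}{\Lambda_m}\cdot\frac{\log n}{\log\log n}\Big)^{\frac{m-2}{m-1}},\qquad
\Lambda_3=\frac4{27},\qquad \Lambda_m=\frac{m(m-2)}{(m-1)^{(m-1)/(m-2)}}\quad(m\ge4).
\tag{1.1}
$$

For example, $d_*=\sqrt{27\log n/(2\log\log n)}$ when $m=3$. For a block model, $\Lambda_m$ is replaced by the value of a deterministic extremal problem on hypertrees.

### 1.1 Related works

Analyses of unregularized HOOI, such as [16] and the row-wise analysis [2], require the signal to dominate the operator norm of the noise. Sharp norm bounds for sparse tensors are now available [11, 17], and they show that such domination begins only at degree of order $n^{(m-2)/2}$. At polylogarithmic degrees, the guarantees we know concern modified iterations, with truncation [9] or projection onto label matrices [15] at each step.

| | Operator-norm analyses | reg-HOOI [9] | This paper |
|---|---|---|---|
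| Truncates the iterates | no | yes | no |
| Degree required | $\gtrsim n^{(m-2)/2}$ | $\gg\log^2n$ | $\ge(1+\varepsilon)d_*$ |

*Table 1: Guarantees for HOOI with a fixed number of communities and bounded degree heterogeneity.*

The closest precedent is for graphs. By Krivelevich and Sudakov [10], the top eigenvalue of a sparse random graph with maximum degree $\Delta$ is asymptotic to $\max\{d,\sqrt\Delta\}$. Martin, Zhang and Newman [13] describe the resulting localization of eigenvector centrality on a hub. In those results two eigenvalues cross. Here localized vectors have the larger value on both sides of the threshold, and what disappears is a fixed point of a nonlinear recursion. The rank-one fixed points of HOOI include the Z-eigenvector centralities of Benson [4].

Our proofs borrow two ideas. We treat the surroundings of high-degree nodes separately, as in [3, 10], and we use a variant of the leave-one-out method [1, 12].

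### 1.2 Our contributions

- We prove that unregularized HOOI converges above $d_*$, for any fixed number of communities (Theorem 1).
- We prove that it breaks down below the same $d_*$, for one community and for two symmetric communities (Theorem 2).
- We solve the extremal problem for one community, which gives (1.1) (Proposition 3.1).

Section 2 reviews the model and the algorithm. Section 3 defines $d_*$, Section 4 states the theorems, and Section 5 concludes. The proofs are in the appendices.

## 2 Some background on the model and HOOI

Fix $m\ge3$, $K\ge1$ and a nonnegative symmetric $m$-way tensor $\mathcal P$ of dimension $K$. Its mode-1 matricization $\mathcal M_1(\mathcal P)$ is assumed to have rank $K$. In the hypergraph degree-corrected block model (hDCBM) of [9], the nodes are split into communities $V_1,\dots,V_K$. Each $m$-set $e=\{i_1,\dots,i_m\}$, with $i_j\in V_{k_j}$, is a hyperedge of $H$ independently with probability

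$$
p_e=\frac{(m-1)!\,d}{n^{m-1}}\,\mathcal P(k_1,\dots,k_m)\,\theta_{i_1}\cdots\theta_{i_m}.
$$

We assume that $0<\theta_i\le C$, and that the numbers $\pi_k=n^{-1}\sum_{i\in V_k}\theta_i^2$ are fixed, positive and sum to one. The average degree is then of order $d=d_n$. We write $\mathcal A$ for the adjacency tensor. "W.h.p." means with probability tending to one.

Let $D=\mathrm{diag}(\sqrt{\pi_k})$, and let $U$ contain the left singular vectors of $\mathcal M_1(\mathcal P\times_1D\cdots\times_mD)$. Define

$$
\mathcal C=\mathcal P\times_1U^\top D\cdots\times_mU^\top D,\qquad G=\mathcal M_1(\mathcal C),\qquad \Gamma=GG^\top .
$$

The matrix $\Gamma$ is diagonal and positive definite. Let $X^*\in\mathbb R^{n\times K}$ have rows $x_i^*=\theta_iU^\top D^{-1}e_k$ for $i\in V_k$. Then $X^{*\top}X^*=nI$, and $X^*/\sqrt n$ is the population factor matrix of [9]. Put $P^*=X^*X^{*\top}/n$.

Absolute values and inequalities between vectors are entrywise. We fix a vector $\xi\in\mathbb R^K$ with $|x_i^*|\le\xi$ for all $i$ and $n$.

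**Definition 2.1 (HOOI).** For $X\in\mathbb R^{n\times K}$ with rows $x_i$, let $Y(X)=\mathcal M_1(\mathcal A\times_2X^\top\cdots\times_mX^\top)/((m-1)!\,d)$. Its rows are

$$
Y_i(X)=\frac1d\sum_{e\in H:\,e\ni i}\mathrm{Sym}\bigotimes_{j\in e\setminus i}x_j,
$$

where Sym averages over orderings. Given $X^t$, the matrix $X^{t+1}/\sqrt n$ is an orthonormal basis of the top $K$ left singular subspace of $Y(X^t)$. We set $\hat P_t=X^tX^{t\top}/n$ and $\mathrm{err}_t=\|\hat P_t-P^*\|$.

This is the iteration of [9] without truncation. The projections $\hat P_t$ do not depend on the bases chosen.

**Definition 2.2 (Symmetric models).** An hDCBM is *symmetric* if one of the following holds:

- $K=1$ and $\mathcal P=1$;
- $K=2$, $\pi_1=\pi_2$, and $\mathcal P(k_1,\dots,k_m)=1-\mu+2^{m-1}\mu\,1\{k_1=\dots=k_m\}$ for some $\mu\in(0,1)$.

We also require that $c\le\theta_i\le\theta_{\max}$ for constants $c>0$ and $\theta_{\max}$, and that at least $cn$ nodes of $V_1$ have $\theta_i=\theta_{\max}$. For these models we take $\xi=\theta_{\max}\mathbf 1_K$.

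With $\theta_i\equiv1$, these are the Erdős–Rényi hypergraph and the usual assortative two-community block model. When $K=2$, we have $x_i^*=\theta_i(1,\sigma_i)$, with $\sigma_i=1$ on $V_1$ and $\sigma_i=-1$ on $V_2$. Moreover $\mathcal C(1,\dots,1)=1$, the entries of $\mathcal C$ with a positive even number of indices equal to 2 are $\mu$, and the others vanish. So $\mathcal C\ge0$ in both cases.

## 3 The critical degree

### 3.1 The local system

Define the symmetric multilinear map

$$
W(v_2,\dots,v_m)=\Gamma^{-1}G\,(v_2\otimes\dots\otimes v_m).
$$

Let $\bar W$ be the same map with $G$ replaced by $|G|$. We abbreviate $W(x_j:j\in e\setminus i)$ to $W(x_{e\setminus i})$.

The following picture motivates the definitions. Near $X^*$, one step of HOOI is approximately $x_i\leftarrow d^{-1}\sum_{e\ni i}W(x_{e\setminus i})$. A hyperedge whose rows have size $M$ returns about $M^{m-1}/d$ to each of them, so it sustains itself at the scale

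$$
R=d^{1/(m-2)}.
$$

A hub of degree $a_idR$ has a row $Ry_i$ at this scale. It changes the rows $u_i$ of its ordinary neighbors by order $R/d$, which matters only when $m=3$.

A *hypertree* is a finite connected $m$-uniform hypergraph whose incidence graph has no cycle. A single node is allowed. For a hypertree $F$ with positive node weights $a=(a_i)$, consider

$$
y_i=a_i\bar W(u_i,\dots,u_i)+\sum_{e\in F:\,e\ni i}\bar W(y_{e\setminus i}),\qquad
u_i=\begin{cases}\xi+\bar W(y_i,u_i),&m=3,\\ \xi,&m\ge4.\end{cases}
\tag{3.1}
$$

**Definition 3.1 (Critical weight and degree).** Let $\Lambda$ be the infimum of $\sum_ia_i$ over all $(F,a)$ for which (3.1) has no nonnegative solution. Set

$$
d_*=\Big(\frac{m-1}{\Lambda}\cdot\frac{\log n}{\log\log n}\Big)^{\frac{m-2}{m-1}}.
$$

With $R_*=d_*^{1/(m-2)}$, this choice gives

$$
\Lambda\,d_*R_*\log R_*=(1+o(1))\log n.
\tag{3.2}
$$

A node has degree $adR$ with probability about $\exp(-adR\log R)$. Thus $d_*$ is the degree at which groups of hubs with total weight $\Lambda$ cease to occur.

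### 3.2 The value of the constant

**Proposition 3.1.** *We always have $0<\Lambda<\infty$. In the symmetric models, $d_*$ equals the expression (1.1) multiplied by $\kappa\,\theta_{\max}^{m-2}$. Here $\kappa=1$ if $K=1$. If $K=2$ and $q=2^{m-2}$, then*

$$
\frac{1+(q-1)\mu}{1+(q-1)\mu^2}\le\kappa\le\frac1\mu .
$$

For $K=1$ and $\theta_{\max}=1$, the extremal hypertree is a single node when $m=3$, with equation $y(1-y)^2=a$. When $m\ge4$ it is a single hyperedge with equal weights, with equation $y-y^{m-1}=a$.

## 4 Statistical properties

### 4.1 Convergence above the critical degree

**Condition 1 (Initialization).** $X^0$ is independent of $\mathcal A$, $X^{0\top}X^0=nI$, $|x_i^0|\le\xi$ for all $i$, and $\|X^0-X^*\|_F=o_{\mathbb P}(\sqrt n)$.

**Theorem 1 (Convergence without regularization).** *Consider an hDCBM as in Section 2 with $d\ge(1+\varepsilon)d_*$ for a fixed $\varepsilon>0$. Under Condition 1,*

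$$
\sup_{t\ge0}\mathrm{err}_t\to0\quad\text{in probability.}
$$

*There is a constant $\rho<1$ such that w.h.p. $\hat P_t$ has a limit $\hat P_\infty$ and $\|\hat P_t-\hat P_\infty\|\le\rho^t$ for all $t$. Moreover $\|\hat P_\infty-P^*\|=O_{\mathbb P}(d^{-1/2}+n^{-1})$.*

Two comments are in order.

1. *Comparison with reg-HOOI.* In this setting the main theorem of [9] assumes $d\gg\log^2n$, and the leading term of its subspace error is $\sqrt{\log n/d}$. Theorem 1 covers that whole range without truncation and removes the logarithm. On the other hand, [9] allows growing $K$, severe heterogeneity and starts that depend on the data.

2. *Obtaining a start.* Set aside each hyperedge with probability $\beta$, where $\beta\to0$ and $\beta d\to\infty$. The two parts are within total variation $O(\sum_ep_e^2)=O(d^2n^{2-m})$ of an independent pair, which is negligible when $d\ll n^{(m-2)/2}$. In the symmetric two-community model with $\theta_i\equiv1$, the small part yields labels $\hat\sigma$ with $o(n)$ errors [7]. After balancing the labels, $x_i^0=(1,\hat\sigma_i)$ satisfies Condition 1 for the large part. The threshold is unchanged.

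### 4.2 Breakdown below the critical degree

**Theorem 2 (Breakdown from the truth).** *Consider a symmetric model with $(\log\log n)^3\le d\le(1-\varepsilon)d_*$ for a fixed $\varepsilon>0$. Let $X^0=X^*$ and $t_0=\lceil2\log\log n\rceil$.*

*(a) For each fixed $t$, $\mathrm{err}_t\to0$ in probability.*

*(b) There is a constant $c_0>0$, not depending on $\varepsilon$, such that w.h.p. $\max_{t\le t_0}\mathrm{err}_t\ge c_0$.*

*(c) If $K=1$, then $\min_{t_0\le t\le\sqrt d}\mathrm{err}_t\to1$ in probability.*

We note two consequences.

1. *Sharpness.* In the symmetric models, $d_*$ is a sharp threshold for the property $\sup_t\mathrm{err}_t\to0$.

2. *Iterating can do harm.* Below $d_*$, any fixed number of steps is safe. Yet for $K=1$, slightly more steps make the estimate asymptotically orthogonal to its target.

## 5 Conclusion

With bounded heterogeneity and an independent warm start, HOOI needs no regularization down to a sublogarithmic degree. In the symmetric models, its limit is set exactly by the lightest group of hubs for which (3.1) has no solution.

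Several questions remain. We have not proved a converse to Theorem 1 outside the symmetric models, where cancellations in $W$ may lower the true constant. We have no closed form for $\kappa$ when $K=2$. Theorem 2 does not exclude a return of the iterates at much later times. Finally, unbounded degree parameters create hubs deterministically, and the threshold in that case is open.

## References

[1] E. Abbe, J. Fan, K. Wang and Y. Zhong. Entrywise eigenvector analysis of random matrices with low expected rank. *Ann. Statist.* 48, 2020.

[2] J. Agterberg and A. R. Zhang. Estimating higher-order mixed memberships via the $\ell_{2,\infty}$ tensor perturbation bound. arXiv:2212.08642.

[3] J. Alt, R. Ducatez and A. Knowles. Delocalization transition for critical Erdős–Rényi graphs. arXiv:2005.14180.

[4] A. R. Benson. Three hypergraph eigenvector centralities. arXiv:1807.09644.

[5] Y. Bilu and N. Linial. Lifts, discrepancy and nearly optimal spectral gap. *Combinatorica* 26, 2006.

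[6] L. De Lathauwer, B. De Moor and J. Vandewalle. On the best rank-1 and rank-$(R_1,\dots,R_N)$ approximation of higher-order tensors. *SIAM J. Matrix Anal. Appl.* 21, 2000.

[7] I. Dumitriu, H. Wang and Y. Zhu. Partial recovery and weak consistency in the non-uniform hypergraph stochastic block model. arXiv:2112.11671.

[8] H. Finner. A generalization of Hölder's inequality and some probability inequalities. *Ann. Probab.* 20, 1992.

[9] Z. T. Ke, F. Shi and D. Xia. Community detection for hypergraph networks via regularized tensor power iteration. arXiv:1909.06503.

[10] M. Krivelevich and B. Sudakov. The largest eigenvalue of sparse random graphs. *Combin. Probab. Comput.* 12, 2003.

[11] K. Lucca and L. Pesenti. Norm bounds for sparse random tensors and spectral gap of random hypergraphs. arXiv:2607.07308.

[12] C. Ma, K. Wang, Y. Chi and Y. Chen. Implicit regularization in nonconvex statistical estimation. *Found. Comput. Math.* 20, 2020.

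[13] T. Martin, X. Zhang and M. E. J. Newman. Localization and centrality in networks. arXiv:1401.5093.

[14] T. S. Motzkin and E. G. Straus. Maxima for graphs and a new proof of a theorem of Turán. *Canad. J. Math.* 17, 1965.

[15] J. Wang, Y.-M. Pun, X. Wang, P. Wang and A. M.-C. So. Projected tensor power method for hypergraph community recovery. arXiv:2307.00210.

[16] A. Zhang and D. Xia. Tensor SVD: statistical and computational limits. *IEEE Trans. Inform. Theory* 64, 2018.

[17] Z. Zhou and Y. Zhu. Sharp spectral norm concentration and regularization of sparse random tensors. arXiv:2609.20520.

## A Preliminaries and proof of Proposition 3.1

From now on "edge" means hyperedge. Constants $C,c>0$ do not depend on $n$ or $t$. For a connected hypergraph $F$, its cycle rank is $\mathrm{cyc}(F)=(m-1)|E(F)|-|V(F)|+1$. A walk is *non-backtracking* if consecutive nodes differ and consecutive edges differ. For an array $z$ of vectors in $\mathbb R^K$, put $\|z\|_\Gamma^2=\sum_iz_i^\top\Gamma z_i$. This norm is equivalent to the Frobenius norm.

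We use two published results.

- **Finner [8].** Suppose that events $B_1,\dots,B_k$ are functions of independent variables, and each variable enters at most $m$ of them. Then $\mathbb P(\bigcap_iB_i)\le\prod_i\mathbb P(B_i)^{1/m}$.
- **Bilu–Linial [5, Lemma 3.3].** Let $M$ be symmetric, with zero diagonal and rows of $\ell_1$ norm at most $\Delta$, and let $\alpha\le\Delta$. If $|\mathbf 1_S^\top M\mathbf 1_T|\le\alpha\sqrt{|S||T|}$ for all disjoint $S,T$, then $\|M\|\le C\alpha(1+\log(\Delta/\alpha))$.

### A.1 One step of HOOI

Let $Y=Y(X)$, and let $\hat P$ project onto its top $K$ left singular subspace. When $\|\hat P-P^*\|<1$, we choose the basis

$$
X^+=\Psi(X)=\hat PX^*(X^{*\top}\hat PX^*/n)^{-1/2}.
$$

Put $\hat G=X^{+\top}Y/n$. If $\hat G$ has rank $K$, the singular value decomposition gives $X^+=Y\hat G^\dagger$. Equivalently,

$$
x_i^+=\frac1d\sum_{e\ni i}W_X(x_{e\setminus i}),\qquad W_X(v_2,\dots,v_m)=(\hat G^\dagger)^\top\mathrm{Sym}(v_2\otimes\dots\otimes v_m).
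\tag{A.1}
$$

Let $Y^*=X^*G$. For deterministic $X$ with bounded rows, we have, entry by entry,

$$
\mathbb EY(X)=X^*G\,(X^{*\top}X/n)^{\otimes(m-1)}+O(1/n).
\tag{A.2}
$$

**Lemma A.1.** *Suppose that $Y=Y(X)$ and $Y'=Y(X')$ are within $\zeta\sqrt n$ of $Y^*$ in Frobenius norm, with $\zeta$ small. Then $\|W_X-W\|\le C\zeta$ and $\|\Psi(X)-X^*\|_F\le C\zeta\sqrt n$. Also*

$$
\big\|\Psi(X)-\Psi(X')-(I-P^*)(Y-Y')G^\dagger\big\|_F\le C\zeta\|Y-Y'\|_F .
$$

*Proof.* Let $S=Y^\top Y/n$ and $B=Y^\top X^*/n$, and let $S_K$ be the rank-$K$ truncation of $S$. Then $L:=\hat G^\dagger=S_K^\dagger B(B^\top S_K^\dagger B)^{-1/2}$. This is a smooth function of the fixed-size matrices $(S,B)$ near $(G^\top G,G^\top)$, where it equals $G^\dagger=G^\top\Gamma^{-1}$. Hence $\|L-G^\dagger\|\le C\zeta$ and $\|L-L'\|\le C\|Y-Y'\|_F/\sqrt n$. The first two claims follow.

Put $E=(I-P^*)YL$, and define $E'$ likewise. Since $\|(I-P^*)Y'\|_F\le\zeta\sqrt n$, we get $E-E'=(I-P^*)(Y-Y')G^\dagger+O(\zeta\|Y-Y'\|_F)$. Our choice of basis gives $\Psi(X)=X^*(I-E^\top E/n)^{1/2}+E$. The first term is $C\zeta$-Lipschitz in $E$. ∎

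### A.2 Typical nodes

For deterministic $X^0$, let $\mathrm{dev}_i$ be the maximum of

$$
|\deg_i-\mathbb E\deg_i|/d,\qquad \|Y_i(X^*)-\mathbb EY_i(X^*)\|,\qquad \|Y_i(X^0)-\mathbb EY_i(X^0)\|.
$$

Call $i$ *atypical* if $\mathrm{dev}_i>2/\log d$, and let $Z$ be the set of atypical nodes. For a subhypergraph of $H$ we use the same definition with the same centering. By Bernstein's inequality,

$$
\mathbb P(\mathrm{dev}_i>1/\log d)\le p:=\exp(-cd/\log^2d).
\tag{A.3}
$$

In particular $|Z|\le n\sqrt p$ w.h.p.

Suppose that $j$ is typical, the rows of $X$ at its neighbors are bounded, and $\hat G=G+o(1)$. Comparing $Y_j(X)$ with $Y_j(X^*)$ gives

$$
\|x_j^+-x_j^*\|\le o(1)+\frac Cd\sum_{e\ni j}\sum_{l\in e\setminus j}\|x_l-x_l^*\|.
\tag{A.4}
$$

### A.3 Positive systems

Let $f$ be a homogeneous polynomial of degree $m$, with nonnegative coefficients, in an array $z$ of vectors in $\mathbb R^K$. Put $N=\Gamma^{-1}\nabla f$. For $z\ge0$, the derivative $N'(z)$ is entrywise nonnegative and self-adjoint for $\|\cdot\|_\Gamma$.

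For $b\ge0$, the iteration $z\leftarrow b+N(z)$ from $0$ is increasing. It is bounded exactly when some $z\ge0$ satisfies $z\ge b+N(z)$. We call such a $z$ a *supersolution*. In that case the limit is the minimal nonnegative solution.

**Lemma A.2.** *Suppose that $z\ge b+N(z)$ and all entries of $z$ are positive. For $0<s<1$, the minimal solution $z(s)$ with source $sb$ satisfies $z(s)\le sz$ and $\|N'(z(s))\|_\Gamma\le s$.*

*Proof.* By homogeneity, $sz$ is a supersolution for $sb$. So $v=z-z(s)$ is strictly positive, and $v\ge N(z)-N(z(s))\ge N'(z(s))v$. Therefore $N'(z(s))$ has spectral radius, and hence norm, at most one. For $s<s'<1$ we have $z(s)\le(s/s')z(s')$, so $\|N'(z(s))\|_\Gamma\le(s/s')^{m-2}$. Let $s'\to1$. ∎

The system (3.1) has the form $z=b(a)+N(z)$. For $m\ge4$, take $z=y$ and $b(a)_i=a_i\bar W(\xi,\dots,\xi)$. For $m=3$, take $z=(y,w)$ with $w_i=\sqrt{2a_i}\,u_i$. The equations become

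$$
y_i=\tfrac12\bar W(w_i,w_i)+\sum_{e\ni i}\bar W(y_{e\setminus i}),\qquad w_i=\sqrt{2a_i}\,\xi+\bar W(y_i,w_i).
$$

They correspond to $f=\sum_e|\mathcal C|(y_e)+\frac12\sum_i|\mathcal C|(y_i,w_i,w_i)$.

Uniformly over connected $F$ with $\mathrm{cyc}(F)\le1$, we have

$$
\|N'(z)-N'(z')\|_\Gamma\le C(\|z\|_\Gamma+\|z'\|_\Gamma)^{m-3}\|z-z'\|_\Gamma .
\tag{A.5}
$$

Indeed, in a rooted hypertree each edge has at least two child nodes, and each node is a child in at most one edge. Apply Cauchy–Schwarz to two children and bound the other factors by their maxima. This shows that the multilinear form of $f$ is bounded on $\ell_2$. One extra edge adds a bounded term, and so do the terms involving $w$.

### A.4 Proof of Proposition 3.1

If $\sum a_i$ is small, so is $\|b(a)\|_\Gamma$, and by (A.5) the iteration stays in a small ball. Hence $\Lambda>0$. On a single edge with equal weights $a$, the smallest entry $s$ of a solution $y$ satisfies $s\ge ca+cs^{m-1}$, since $G$ has no zero row. This is impossible for large $a$, so $\Lambda<\infty$.

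Multiplying $\xi$ by $\theta_{\max}$ is equivalent to multiplying $a$ by $\theta_{\max}^{m-1}$. We may therefore take $\theta_{\max}=1$. Let $K=1$, so that $\bar W$ is the ordinary product.

*The case $m=3$.* Here $u_i=1/(1-y_i)$. A single node requires $a=y(1-y)^2$ with $y<1$, so $\Lambda\le4/27$.

Conversely, let $\sum a_i\le4/27$. Take $y\ge0$ with $\sum y_i\le1/3$, and put $s=\max y_i$. A pair of nodes lies in at most one edge, so the right sides of the $y$-equations sum to at most

$$
\frac{4}{27(1-s)^2}+\frac12\Big(\frac19-s^2\Big).
$$

The derivative of this function is at least $\frac8{27}(1+3s)-s>0$ on $[0,1/3]$, and its value at $1/3$ is $1/3$. So the set $\{\sum y_i\le1/3\}$ is invariant, and a solution exists.

*The case $m\ge4$.* The function $s-s^{m-1}$ has maximum $\Lambda_m/m$, attained at $s_*=(m-1)^{-1/(m-2)}$. A single edge with equal weights gives $\Lambda\le\Lambda_m$.

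Conversely, maximize $\sum_i\sum_{e\ni i}\prod_{j\in e\setminus i}y_j$ over $\{y\ge0,\ \sum y_i\le ms_*\}$. We use the argument of Motzkin and Straus [14]. If two nodes in the support share no edge, the objective is affine along transfers of mass between them, so one of them can be emptied. Pairwise adjacent nodes of a hypertree lie in one edge. On one edge, Maclaurin's inequality bounds the objective by $ms_*^{m-1}$. So this set is invariant when $\sum a_i\le\Lambda_m$.

*The case $K=2$.* Multiplying the scalar map $\bar W$ by $\kappa$ multiplies $\Lambda$ by $\kappa^{-(m-1)/(m-2)}$, and hence multiplies $d_*$ by $\kappa$. We have $\Gamma=\mathrm{diag}(1+(q-1)\mu^2,\ q\mu^2)$, so $\bar W(\mathbf 1,\dots,\mathbf 1)=(\kappa_-,\kappa_+)$, where $\kappa_-\le\kappa_+$ are the two stated bounds. A scalar solution for $\kappa_+$, multiplied by $\mathbf 1$, is a supersolution of (3.1). The smaller coordinates of a solution of (3.1) form a scalar supersolution for $\kappa_-$. ∎

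## B Proof of Theorem 1

We condition on $X^0$ and treat it as deterministic. The proof encloses the atypical nodes in small clusters and bounds the iterates there by a positive system. This gives a contraction in Frobenius norm. A resampling argument then controls the remaining rows.

By (3.2),

$$
\log n\le(1+o(1))\,\Lambda\,dR\log R/(1+\varepsilon).
\tag{B.1}
$$

If $d>\log^2n$, then $Z=\emptyset$ w.h.p. by (A.3), and the sets $J,\bar J,E_0$ below are empty. In Sections B.1 and B.2 we assume $d\le\log^2n$.

### B.1 The hull of the atypical nodes

The *hull* $J$ is the smallest set of nodes that contains $Z$ and contains every edge of every non-backtracking walk of length at most 9 with both ends in $J$. The *level* of a node is its distance to $J$. Let $\bar J$ be the set of nodes of level at most one, and let $E_0$ be the set of edges meeting $J$.

An edge of $E_0$ either lies inside $J$ or meets it in one node. In the second case we call it *pendant*. Let $k_i$ be the number of pendant edges at $i\in J$, and put $k(S)=\sum_{i\in S}k_i$.

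**Lemma B.1.** *W.h.p. the following hold.*

*(a) A node of level $s\in\{1,2,3,4\}$ lies in exactly one edge that contains another node of level at most $s$.*

*(b) Each component $F$ of the hypergraph induced on $J$ has $\mathrm{cyc}(F)\le1$ and at most $CR\log^4d$ nodes. Every nonempty $S\subset V(F)$ satisfies*

$$
k(S)\log\frac{k(S)}{Cd|S|}\le(1-\mathrm{cyc}(F)+o(1))\log n.
\tag{B.2}
$$

*(c) Any two nodes are joined by at most $C$ non-backtracking walks of length at most 3.*

*(d) Each component has $k(V(F))\le CdR\log^4d$, and $|\bar J|=o(n)$.*

*Proof.* For (a), let $e$ be the first edge of a shortest path from the node $j$ to $J$. Suppose that $e'\ne e$ is a second such edge, and let $j'$ be a node of $e'\setminus j$ of least level. A shortest path from $j'$ to $J$ does not begin with $e'$. Joining the two paths through $e'$ gives a non-backtracking walk of length at most 9. This forces $j\in J$, a contradiction.

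Let $\ell=\lceil d^{-1}\log n\log^3d\rceil$. By (B.1), $\ell\le CR\log^4d$. Also $\ell\log\log n=o(\log n)$. Call a connected subhypergraph *small* if it has at most $C_1\ell$ edges, where $C_1$ is a large constant. The expected number of connected subhypergraphs with $k\ge1$ edges and cycle rank $\gamma$ is at most $n^{1-\gamma}(Ck^md)^k$. So the expected number of small ones of rank $\gamma$, with a marked subset of nodes, is at most $n^{1-\gamma+o(1)}$. This has three consequences, each holding w.h.p.

First, every small subhypergraph has cycle rank at most one. This gives (c).

Second, no small $F$ contains $\ell$ atypical nodes. Otherwise at least $\ell/2$ of them have $F$-degree below $\sqrt d$, and these still have $\mathrm{dev}_i>1/\log d$ after the edges of $F$ are deleted. For given nodes, Finner's inequality bounds the probability of this by $p^{\ell/(2m)}\le n^{-c\log d}$, independently of the presence of $F$.

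Third, (B.2) holds for every small $F$, with $k(S)$ the number of edges outside $F$ that meet $S$. This follows from the Chernoff bound $\mathbb P(k(S)\ge k)\le(Cd|S|/k)^k$.

Now build the hull from $Z$ by adding one walk at a time, each containing a new edge. Each addition lowers $|V|-(m-1)|E|$ by at least one. So a component with $z$ atypical nodes and cycle rank at most one was built from at most $z$ walks.

Suppose that all current components have fewer than $\ell$ atypical nodes and rank at most one. The next walk merges at most $9m$ of them, so the new component is small. By the first two consequences it has the same two properties. Induction proves (b).

Finally, (B.2) with $S=V(F)$ gives $k(V(F))\le C(d|V(F)|+\log n)\le CdR\log^4d$. There are at most $n\sqrt p$ components, which gives (d). ∎

### B.2 An envelope near the hull

Let $\bar W_\delta$ be the map $\bar W$ with $\delta$ added to each entry of $|G|$, and with $\Gamma$ unchanged.

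**Lemma B.2.** *For each $\lambda>1$ there are $\delta>0$ and $C$ with the following property. Let $F$ be connected with $\mathrm{cyc}(F)\le1$. Let $a=a'+a''$ be positive weights, where $a'$ and $a''$ have disjoint supports, $\|a'\|_1\le\Lambda/\lambda$ and $\|a''\|_2\le\delta$. Assume $a'=0$ if $\mathrm{cyc}(F)=1$. Then (3.1), with $\bar W_\delta$ in place of $\bar W$, has a nonnegative solution with all $\|y_i\|,\|u_i\|\le C$.*

*Proof.* Let $z^0$ be the minimal solution of $z=b(a')+N(z)$. If $a'=0$, then $z^0=0$. Otherwise choose positive weights $\tilde a\ge\sqrt\lambda\,a'$ of total less than $\Lambda$. They admit a strictly positive solution, and $b(\tilde a)\ge\lambda^{1/4}b(a')$. By Lemma A.2, $z^0$ exists and $\|N'(z^0)\|_\Gamma\le\lambda^{-1/4}$. Euler's identity $N(z)=N'(z)z/(m-1)$ gives $\|z^0\|_\Gamma\le2\|b(a')\|_\Gamma\le C$.

If $m\ge4$, put $z^1=z^0$. If $m=3$, obtain $z^1$ from $z^0$ by setting $w_i=\sqrt{2a_i}\,(I-\bar W(y_i^0,\cdot))^{-1}\xi$ on the support of $a''$. This creates a residual $O(a_i'')$ in the $i$-th $y$-equation. It changes the derivative by a block-diagonal operator of norm $O(\sqrt\delta)$.

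Let $T$ be the map $z\mapsto b(a)+N(z)$ formed with $\bar W_\delta$. In both cases,

$$
\|T(z^1)-z^1\|_\Gamma\le C\delta,\qquad \|T'(z^1)\|_\Gamma\le\lambda^{-1/4}+C\sqrt\delta .
$$

By (A.5), for small $\delta$ the map $T$ is a contraction of the nonnegative part of the ball of radius $\sqrt\delta$ about $z^1$. Its fixed point has bounded $y$. For $m=3$, the map $\bar W_\delta(y_i,\cdot)$ is a diagonal block of $T'$, so its norm is bounded away from one. Hence $u_i=(I-\bar W_\delta(y_i,\cdot))^{-1}\xi$ is bounded too. ∎

Fix $\lambda>1$ with $\lambda^{3m+2}\le1+\varepsilon$, and take $\delta$ from Lemma B.2. For arrays $h$ indexed by $\bar J$, define

$$
N_0(h)_i=\frac1d\sum_{e\in E_0:\,e\ni i}\bar W_\delta(h_{e\setminus i}).
$$

**Lemma B.3.** *Under the conclusions of Lemma B.1, the equation $h=\lambda\xi+N_0(h)$ has a minimal nonnegative solution. It satisfies $\|N_0'(h)\|_\Gamma\le1/\lambda$, and $\|h_j\|\le C$ at nodes of level one.*

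*Proof.* Choose $C_0$ with $C_0\bar W(\xi,\dots,\xi)\ge\xi$. On a component $F$ of the hull, set

$$
a_i=\lambda^{3m}(k_i+C_0d)/(dR).
$$

Call $i$ *heavy* if $k_i\ge dR/\log^6d$. By (B.1) and (B.2), the heavy weights sum to at most $(1-\mathrm{cyc}(F)+o(1))\Lambda/\lambda^2$. The other weights are at most $C/\log^6d$ each and sum to at most $C\log^4d$, so their $\ell_2$ norm is $o(1)$. Thus Lemma B.2 applies. If $\mathrm{cyc}(F)=1$, we put all the weights into $a''$.

Given the solution $(y,u)$, set $\bar h_i=Ry_i$ on $F$. Set $\bar h_j=\lambda^3u_i$ on the other nodes of the pendant edges at $i$. This is well defined by Lemma B.1(a).

We claim that $\bar h\ge\lambda^2\xi+N_0(\bar h)$. On $F$ this follows from the $y$-equation and $R^{m-1}=dR$. At level one it follows from the $u$-equation if $m=3$, and from $N_0(\bar h)_j=O(R/d)=o(1)$ if $m\ge4$. Now apply Lemma A.2 with $s=1/\lambda$. ∎

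Note that $h$ is determined by $J$ and $E_0$.

### B.3 Contraction

Let $DY$ be the derivative of $X\mapsto Y(X)$ at $X^*$, viewed as an $n\times n$ array of blocks.

**Lemma B.4.** *W.h.p. the restriction of $DY-\mathbb E\,DY$ to typical rows and columns has norm $o(1)$.*

*Proof.* Each of its finitely many scalar components is $M/d$, where $M$ is symmetric with zero diagonal. The entries are $M_{ij}=\sum_{e\ni i,j}(1\{e\in H\}-p_e)\omega_{e,ij}$, with bounded deterministic weights $\omega$. Typical rows have $\ell_1$ norm at most $Cd$.

Take disjoint sets $S,T$ of sizes $s\le t$. If they consist of typical nodes and $t\ge s\sqrt d$, then $|\mathbf 1_S^\top M\mathbf 1_T|\le Cds\le Cd^{3/4}\sqrt{st}$.

If $t<s\sqrt d$, we use that $\mathbf 1_S^\top M\mathbf 1_T$ is a sum of independent bounded centered terms, with variance at most $Cdst/n$. Bennett's inequality gives

$$
\mathbb P\big(|\mathbf 1_S^\top M\mathbf 1_T|>d^{3/4}\sqrt{st}\big)\le2\exp\big(-cd^{1/2}t\log(1+d^{-1/4}n/t)\big)\le2\exp\big(-cd^{1/4}t\log(1+n/t)\big).
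$$

There are at most $(en/t)^{2t}$ pairs for each $t$, so a union bound applies. The Bilu–Linial lemma now bounds the norm of the restriction of $M$ by $Cd^{3/4}\log d$. ∎

By (A.2), $\mathbb E\|Y(X^*)-Y^*\|_F^2\le C(n/d+1/n)$ and $\mathbb E\|Y(X^0)-Y^*\|_F^2=o(n)$. So, for a sequence $\zeta\to0$ decreasing slowly enough, the following event $\mathcal G$ holds w.h.p.:

- $Y(X^*)$ and $Y(X^0)$ are within $\zeta\sqrt n$ of $Y^*$, and the conclusion of Lemma B.4 holds;
- if $d\le\log^2n$, the conclusions of Lemma B.1 hold, with $|\bar J|\le\zeta n$;
- if $d>\log^2n$, then $Z=\emptyset$ and every pair of nodes lies in at most $d/\log d$ edges.

The last property follows from a Chernoff bound. All $o(1)$ terms below are uniform on $\mathcal G$.

Let $\eta_s=M^{5-s}\eta$ for $2\le s\le5$, and $\eta_s=\eta$ for $s>5$. Here $M$ is a large constant, and $\eta>0$ is then chosen so that $\eta_2$ is small. The constants below do not depend on $M$ or $\eta$ as long as $\eta_2\le1$. Define the convex set

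$$
\mathcal B=\{X:\ |x_j|\le h_j\text{ for }j\in\bar J,\quad \|x_j-x_j^*\|\le\eta_2\text{ for }j\notin\bar J\}.
$$

It contains $X^*$.

**Lemma B.5.** *On $\mathcal G$, all $X,X'\in\mathcal B$ satisfy $\|Y(X)-Y(X')\|_F\le C\|X-X'\|_F$. If both are within $O(\zeta\sqrt n)$ of $X^*$, then*

$$
\|\Psi(X)-\Psi(X')\|_\Gamma\le\rho\|X-X'\|_\Gamma,\qquad\rho=(1+1/\lambda)/2 .
$$

*Proof.* Write $Y=Y^0+Y^1$, where $Y^0$ collects the edges of $E_0$. Entry by entry,

$$
|(Y^0(X)-Y^0(X'))G^\dagger|\le N_0'(h)|X-X'|.
$$

So this term has $\Gamma$-norm at most $\lambda^{-1}\|X-X'\|_\Gamma$. All coefficients of $\bar W_\delta$ are positive, so the same comparison shows that $Y^0$ is $C$-Lipschitz on $\mathcal B$.

Next compare the derivative of $Y^1$ at a point of $\mathcal B$ with the restriction of $DY$ to nodes outside $\bar J$. Edges that avoid $\bar J$ contribute a difference of norm $O(\eta_2)$, since their nodes have degree at most $Cd$. By Lemma B.1(a), the remaining edges of $Y^1$ form disjoint stars centered at nodes of level one. Each star has at most $Cd$ edges and blocks of size $O(1/d)$, so these edges contribute $O(d^{-1/2})$.

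By Lemma B.4 we may replace $DY$ by its mean, at a cost $o(1)$. The mean has blocks $O(1/n)$, so removing the restriction costs $O(\sqrt\zeta)$. Up to $O(1/n)$, the mean is the derivative of the main term in (A.2). That derivative is bounded and is annihilated by $I-P^*$.

Hence $Y^1$ is $C$-Lipschitz on $\mathcal B$, and $(I-P^*)Y^1$ is $(C\eta_2+o(1))$-Lipschitz. Lemma A.1 gives the contraction factor $1/\lambda+C\eta_2+o(1)$, which is at most $\rho$. ∎

### B.4 The induction

Call $X$ *admissible* if $|x_j|\le h_j$ on $\bar J$, and $\|x_j-x_j^*\|\le\eta_s$ at each node of level $s\ge2$. Call $H$ *$t$-good* if $H\in\mathcal G$ and $X^1,\dots,X^t$ are admissible. Put $g_j^t=\|x_j^t-x_j^*\|$.

**Step 1: the first iterate.** On $\mathcal G$, Lemma A.1 gives $W_{X^0}=W+o(1)$. Typical nodes then have $g_j^1=o(1)$. Nodes of $J$ have $|x_i^1|\le N_0(h)_i\le h_i$, because $|x_j^0|\le\xi\le h_j$. So $H$ is $1$-good.

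If $H$ is $t$-good, then Lemma B.5 gives, inductively for $1\le s\le t$,

$$
\|X^{s+1}-X^*\|_\Gamma\le\rho\|X^s-X^*\|_\Gamma+\|\Psi(X^*)-X^*\|_\Gamma\le C\zeta\sqrt n.
\tag{B.3}
$$

In particular, $\hat G=G+o(1)$ at each of these steps.

**Step 2: levels at most four.** Let $H$ be $t$-good. The coefficients of $W_{X^t}$ are dominated in absolute value by those of $\bar W_\delta$. So $|x_i^{t+1}|\le N_0(h)_i\le h_i$ on $J$.

A node $j$ of level one is typical, and its non-pendant edges lead only to level two. Therefore

$$
|x_j^{t+1}|\le(1+C\eta_2+o(1))\xi+N_0(h)_j\le h_j .
$$

At level $s\in\{2,3,4\}$, (A.4) and Lemma B.1(a) give $g_j^{t+1}\le o(1)+C\eta_{s+1}\le\eta_s$, provided $M$ is large.

**Step 3: the remaining nodes.** Fix $t$ and a node $v_0$. Let $\Omega$ be the set of $t$-good hypergraphs in which $v_0$ has level at least 5. We claim that

$$
\mathbb P\big(H\in\Omega,\ g_{v_0}^{t+1}>\eta/2\big)\le n^{-3}.
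\tag{B.4}
$$

Let $r=2$ if $d\le\log^2n$, and $r=0$ otherwise. In both cases $d^{r+1}\gg\log n$. Let $S$ be the set of nodes at distance exactly $r$ from $v_0$.

We reveal $H$ in two stages. First reveal all potential edges except those that meet $S$ and contain no node closer to $v_0$. Let $Z_1$ be the set of nodes, farther than $r$ from $v_0$, that are atypical in the revealed hypergraph. When $r=0$, take $Z_1=\emptyset$ instead. Second, reveal the remaining potential edges that meet $Z_1$. After each stage, the hidden edges are independent with their original probabilities.

Let $\mathcal E$ be the set of edges of $H$ still hidden. Let $k$ be the number of edges found in the second stage. For $g\in\mathbb R^n$ define

$$
\Sigma(g)=\sum_{e\in\mathcal E}\ \sum_{v\in e\cap S}\ \sum_{j\in e\setminus v}g_j=:\sum_jc_jg_j .
$$

Suppose $H\in\Omega$. If $t\le r$, iterating (A.4) back to time one gives $g_{v_0}^{t+1}=o(1)$. Otherwise we iterate it $r+1$ times and obtain

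$$
g_{v_0}^{t+1}\le o(1)+Cd^{-(r+1)}\big(k+\Sigma(g^{t-r})\big).
\tag{B.5}
$$

For $r=2$ this uses three facts. All the values $g_j^{t-r}$ involved are at most one. Only $O(d^2)$ walks of length three from $v_0$ end with an edge that meets the ball of radius one. By Lemma B.1(c), each node of $S$ is reached by $O(1)$ walks of length two.

On $\Omega$ we have $|S|\le Cd^r$ and $|Z_1|=o(n)$. Given these first-stage bounds, $k$ has conditional mean $o(d^{r+1})$. For any fixed $\gamma>0$, a Chernoff bound gives $k\le\gamma d^{r+1}$ except with probability $n^{-4}$.

To bound $\Sigma$, fix an ordering of all hypergraphs. Let $H'$ be the first member of $\Omega$ that agrees with $H$ on every revealed potential edge. It is a function of the revealed data, and it exists whenever $H\in\Omega$. Write $X'^s$ for its iterates, and put $g_j'=\min\{1,\|x_j'^{\,t-r}-x_j^*\|\}$.

By (B.3), $\sum_jg_j'\le C\zeta n$. So, conditionally, $\Sigma(g')$ is a sum of independent bounded terms with mean $O(\zeta d^{r+1})$. Hence $\Sigma(g')\le\gamma d^{r+1}$ except with probability $n^{-4}$.

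It remains to compare the two trajectories when $H\in\Omega$. In both $H$ and $H'$, all nodes within distance $r+1$ of $v_0$ lie outside $\bar J$. So the atypical nodes belong to $Z_1$, whose edges have all been revealed. The two hypergraphs therefore have the same set $Z$. The edges meeting either hull are revealed as well, so they also have the same $J$, $E_0$, $h$ and $\mathcal B$.

The two hypergraphs differ in $O(d^{r+1})$ edges, with at most $Cd$ at any node. The iterates are bounded on these edges. Thus $\|Y_H(X'^s)-Y_{H'}(X'^s)\|_F\le Cd^{r/2}$ for $0\le s\le t$. Lemmas A.1 and B.5 give

$$
\|X^{s+1}-X'^{s+1}\|_\Gamma\le\rho\|X^s-X'^s\|_\Gamma+Cd^{r/2},
$$

so $\|X^{t-r}-X'^{\,t-r}\|_F\le Cd^{r/2}$. On $\Omega$ we also have $\sum_jc_j\le Cd^{r+1}$ and $\max_jc_j=o(d)$. The latter follows from Lemma B.1(c) if $r=2$, and from the definition of $\mathcal G$ if $r=0$. By Cauchy–Schwarz,

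$$
\Sigma(g^{t-r})\le\Sigma(g')+Cd^{r/2}\Big(\sum_jc_j^2\Big)^{1/2}=\Sigma(g')+o(d^{r+1}).
$$

Taking $\gamma$ small in (B.5) proves (B.4).

**Step 4: all times.** Take a union bound in (B.4) over $v_0$ and $t<n$. Then w.h.p. $H$ is $n$-good, and $g_j^n\le\eta/2$ at all nodes of level at least 5.

As long as $H$ is $t$-good, Lemma B.5 gives $\|X^{t+1}-X^t\|_F\le C\zeta\rho^t\sqrt n$. The total movement after time $n$ is thus less than $\eta/2$. Together with Step 2, this shows that $H$ is $t$-good for every $t$.

The iterates therefore converge at the stated rate, and (B.3) gives $\sup_t\mathrm{err}_t=o(1)$. Letting $s\to\infty$ in (B.3) and using Lemma A.1, we get

$$
\|X^\infty-X^*\|_F\le C\|Y(X^*)-Y^*\|_F=O_{\mathbb P}\big(\sqrt{n/d}+n^{-1/2}\big).\qquad∎
$$

## C Proof of Theorem 2

Here $\bar W=W$, and we write $W_t=W_{X^t}$. We find a copy of an unsolvable hypertree in $H$ and show that its rows grow doubly exponentially.

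By first-moment bounds, w.h.p. all degrees are at most $\log n$, and every pair of nodes lies in at most two edges. Since $d\ge(\log\log n)^3$, the number of nodes within distance $\sqrt d$ of $Z$ is w.h.p. at most

$$
n\sqrt p\,(m\log n)^{\sqrt d+1}\le np^{1/3}.
\tag{C.1}
$$

Note that $p^{1/3}$ is smaller than every negative power of $\log n$, and that $t_0\le\sqrt d$.

### C.1 The coefficients of the iteration

We show by induction that $\|Y(X^t)-Y^*\|_F=o(\sqrt n)$ for each fixed $t$. Suppose this holds at all earlier times. By Lemma A.1 and (A.4), we have $x_j^t=x_j^*+o(1)$ at distance more than $t$ from $Z$. By (A.1), all rows are bounded by a fixed power of $\log n$. Now (C.1) gives the claim at time $t$. This proves part (a), and shows that $W_t=W+o(1)$ for each fixed $t$.

The next lemma covers later times.

**Lemma C.1.** *For each $\delta>0$ there is $c_1>0$ such that w.h.p. the following holds for every $X$. If $X$ and its successor $X^+$ are both within $c_1\sqrt n$ of $X^*$ in Frobenius norm, then $\|W_X-W\|\le\delta$.*

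*Proof.* Fix a small $\beta>0$. Round each $\|x_j-x_j^*\|$ up to a multiple $g_j$ of $c_1$. Then $\sum g_j\le2c_1n$, so there are at most $\binom{3n}n\le8^n$ possible vectors $g$. We have

$$
\|Y_i(X)-Y_i(X^*)\|\le\frac Cd\sum_{e\ni i}\Big(\prod_{j\in e\setminus i}(1+g_j)-1\Big).
$$

For fixed $g$, the right side has mean at most $Cc_1$. By the inequalities of Markov and Finner, it exceeds $\beta$ at $\beta n$ or more nodes with probability at most $2^n(Cc_1/\beta)^{\beta n/m}$. This is below $16^{-n}$ when $c_1$ is small.

So w.h.p., for every such $X$, we can write $Y(X)=Y^*+E+L$, where $\|E\|_F\le2\beta\sqrt n$ and $L$ has at most $2\beta n$ nonzero rows. On those rows, $X^+$ has Frobenius norm at most $C(\sqrt\beta+c_1)\sqrt n$. Since $\|Y(X)\|=\sqrt n\|\hat G\|$, we also have $\|L\|_F\le C\sqrt n(1+\|\hat G-G\|)$. Therefore

$$
\|\hat G-G\|\le C(\sqrt\beta+c_1)(1+\|\hat G-G\|).
$$

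Taking $\beta$ and then $c_1$ small proves the lemma. ∎

### C.2 An invariant cone

**Lemma C.2.** *In a symmetric model there are a closed convex cone $\mathcal K\subset\mathbb R^K$ and constants $c,\delta>0$ with the following properties. The vector $\xi$ is interior to $\mathcal K$. The last coordinate of each $v\in\mathcal K$ is at least $c\|v\|$. If $\|W'-W\|\le\delta$ and $v_2,\dots,v_m\in\mathcal K$, then the ball of radius $c\prod_j\|v_j\|$ about $W'(v_2,\dots,v_m)$ lies in $\mathcal K$.*

*Proof.* For $K=1$ take $[0,\infty)$. For $K=2$, put $\beta=q\mu^2/(1+(q-1)\mu^2)\in(0,1)$ and $\nu=\mu/(1+\mu)$.

Take inputs $v_j=(s_j,1)$ with $s_j>-1$, and let $\tau_j=(s_j-1)/(s_j+1)$. By the description of $\mathcal C$ in Section 2, the second coordinate of $W(v_2,\dots,v_m)$ is a positive multiple of $1-\prod\tau_j$. The ratio of the first coordinate to the second is

$$
\psi=\beta\,\frac{\prod(s_j+1)+\prod(s_j-1)+2(\mu^{-1}-1)\prod s_j}{\prod(s_j+1)-\prod(s_j-1)}
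=\frac{\beta(1+\prod\tau_j)+\nu(1-\beta)\prod(1+\tau_j)}{1-\prod\tau_j}.
$$

We find $s_0\in(-1,1)$ such that $\prod\tau_j<1$ and $s_0<\psi<1$ whenever all $s_j\in\{s_0,1\}$.

*Odd $m$.* Take $s_0=\beta$, and let $\tau=(1-\beta)/(1+\beta)$. Then $0\le\prod\tau_j<1$, so $\psi>\beta$. If some $s_j=1$, then $\psi\le\beta+\nu(1-\beta)<1$. If all $s_j=s_0$, the inequality $\psi<1$ is equivalent to $\tau^{m-2}+\nu(1-\tau)^{m-1}<1$, which holds.

*Even $m$.* When all $s_j=s$, the function $\psi(s)-s$ is odd and rational. It is not identically zero, since $\psi(1)<1$. So there are arbitrarily small $s_0$, of one sign or the other, with $s_0<\psi(s_0)<1$. For these, $\prod\tau_j$ is close to $-1$. If some $s_j=1$, then $\prod\tau_j=0$ and $\beta-O(|s_0|)\le\psi\le\beta+\nu(1-\beta)$, as required.

These strict inequalities persist when the generator $(1,1)$ is moved to $(1+\gamma,1)$, for small $\gamma>0$. Let $\mathcal K$ be spanned by $(s_0,1)$ and $(1+\gamma,1)$. Then $W$ maps every tuple of generators into the interior of $\mathcal K$. The lemma follows by multilinearity and continuity. ∎

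Take $\delta$ from Lemma C.2 and $c_1$ from Lemma C.1. Choose $c_0$ so that $\mathrm{err}_t<c_0$ implies $\|X^t-X^*\|_F\le c_1\sqrt n$. None of these constants depends on $\varepsilon$.

### C.3 Finding an unsolvable hypertree

Choose $(F,a)$ for which (3.1) has no solution and $\sum a_i\le(1+\varepsilon/2)\Lambda$. Let $V^*=\{j:x_j^*=\xi\}$, so that $|V^*|\ge cn$.

**Lemma C.3.** *W.h.p. $H$ contains a copy of $F$ with the following properties.*

*(a) Apart from the edges of $F$, each node $i$ of the copy lies in exactly $\lfloor a_idR\rfloor$ edges, which we call pendant. Their other nodes, the leaves, are distinct and belong to $V^*$.*

*(b) Let $H'$ be $H$ without these pendant edges. In $H'$, the balls of radius $t_0$ about the leaves are disjoint and contain only typical nodes.*

*Proof.* Fix $S_0\subset V^*$ of size $\lceil n^{1-\gamma}\rceil$, where $\gamma=\varepsilon/(4|V(F)|)$. Reveal the edges with at least two nodes in $S_0$, and count the components that are copies of $F$ inside $S_0$. A copy is a component with probability $1-O(dn^{-\gamma})$, so the count has mean at least $cn^{1-\varepsilon/4}$. Distinct components are disjoint, so its second moment is $(1+o(1))$ times its squared mean. Hence w.h.p. there are at least $cn^{1-\varepsilon/4}$ such components.

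Next consider the edges with exactly one node in $S_0$. These are independent across the nodes of $S_0$. Ask that node $i$ of a copy have exactly $\lfloor a_idR\rfloor$ of them, all inside $V^*$. By the binomial formula, this has probability $\exp(-(1+o(1))a_idR\log R)$. By (3.2), a whole copy succeeds with probability at least $n^{-1+\varepsilon/2}$. So w.h.p. some copy succeeds, and we take the first.

Given this choice and $H'$, the pendant edges at each node are chosen uniformly among the $(m-1)$-subsets of $V^*\setminus S_0$. There are $O(\log n)$ leaves. The atypical sets of $H$ and $H'$ differ in $O(\log n)$ nodes, and balls of radius $2t_0$ have size $n^{o(1)}$. So (C.1) and a union bound over leaves and pairs of leaves give the remaining claims. ∎

The *depth* of a node in one of these balls is its distance from the leaf. At time $t$ we consider only nodes of depth at most $t_0-t$.

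Let $(\bar y^t,\bar u^t)$ be the iterates of the right side of (3.1), started at $(0,\xi)$. For each fixed $t$, induction using (A.1) and $W_t=W+o(1)$ shows that:

- $x_i^t/R=\bar y_i^t+o(1)$ for $i\in F$;
- $x_j^t=\bar u_i^t+o(1)$ at the leaves of $i$;
- $x_j^t=x_j^*+o(1)$ at nodes of positive depth.

The sequence $(\bar y^t,\bar u^t)$ is increasing, and it is unbounded because (3.1) has no solution. For $t\ge1$ its vectors are interior to $\mathcal K$. By Lemma C.2, $\|\bar y_j^{t+1}\|\ge c\|\bar y_i^t\|$ for adjacent $i,j$. When $m=3$ we also have $\|\bar u_i^{t+1}\|\ge c\|\bar y_i^t\|$ and $\|\bar y_i^{t+1}\|\ge c\|\bar u_i^t\|^2$. So every $\bar y_i^t$ diverges, and so does every $\bar u_i^t$ when $m=3$.

We fix a time $T$ at which all these diverging norms exceed a large constant, to be determined by the next section.

### C.4 Doubly exponential growth

Assume that $\|W_t-W\|\le\delta$ for all $t<t_0$. At time $t$, put $y_i=x_i^t/R$ for $i\in F$. Let $U_i$ be the largest row norm among the leaves of $i$. Let $Q_i$ be the largest row norm at positive depth below those leaves. A superscript $+$ refers to time $t+1$. By (A.1) and Lemma C.3,

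$$
y_i^+=\frac1{dR}\sum_{\text{pendant }e\ni i}W_t(x_{e\setminus i})+\sum_{e\in F:\,e\ni i}W_t(y_{e\setminus i}),
\tag{C.2}
$$

$$
x_j^+=\frac Rd\,W_t(y_i,x_{e\setminus\{i,j\}})+O(Q_i^{m-1})\quad\text{for a leaf }j\text{ of a pendant edge }e\ni i,
\tag{C.3}
$$

$$
Q_i^+\le C\big(Q_i^{m-1}+U_iQ_i^{m-2}/d\big).
\tag{C.4}
$$

The constants may depend on $(F,a)$, but not on $T$. We first choose a small $\sigma>0$, and then take $T$ large enough for the invariants below to hold at time $T$.

**The case $m\ge4$.** Here $F$ has at least one edge. For each $i$ fix an edge $e_i\ni i$ of $F$, and let $g_i$ be the geometric mean of $\|y_j\|$ over $j\in e_i\setminus i$. The invariant is

$$
y_i\in\mathcal K,\qquad U_i,Q_i\le\sigma g_i,\qquad Q_i\le\|y_i\|\qquad\text{for all }i\in F.
$$

Under it, the pendant sum in (C.2) is $O(\sigma^{m-1}g_i^{m-1})$. By Lemma C.2 it is absorbed by the term of $e_i$. So $y_i^+\in\mathcal K$, and $\|y_i^+\|\ge c\prod_{j\in e\setminus i}\|y_j\|$ for every edge $e\ni i$ of $F$. This gives

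$$
\|y_i^+\|\ge cg_i^{m-1},\qquad g_i^+\ge c\|y_i\|g_i^{m-2}.
$$

By (C.3) and (C.4), both $U_i^+$ and $Q_i^+$ are at most $C\|y_i\|(\sigma g_i)^{m-2}\le C\sigma^{m-2}g_i^+$. Also $Q_i^+\le C(\sigma g_i)^{m-1}\le C\sigma^{m-1}\|y_i^+\|$. Since $m-2\ge2$, the invariant persists for small $\sigma$. Put $M_t=\min_i\|y_i\|$.

**The case $m=3$.** Now $R=d$. Write $v\preceq v'$ if $v'-v\in\mathcal K$. Define $\phi_i=\bar u_i^T$ at time $T$, and $\phi_i^+=W_t(y_i,\phi_i)$ afterwards. Put $b_i=\min\{\|y_i\|,\|\phi_i\|\}$ and $\sigma_t=2^{T-t}\sigma$. The invariant is

$$
y_i,\phi_i\in\mathcal K,\qquad Q_i\le\sigma_tb_i,\qquad(1-\alpha_t)\phi_i\preceq x_j\preceq(1+\alpha_t)\phi_i\ \text{ for all leaves }j\text{ of }i,
$$

where $\alpha_T=1/4$ and $\alpha_t\le1/2$.

The linear map $W_t(y_i,\cdot)$ preserves $\preceq$. The error in (C.3) is $O(\sigma_t^2\|y_i\|\|\phi_i\|)$, so by Lemma C.2 it lies between $\pm C\sigma_t^2\phi_i^+$. We may therefore take $\alpha_{t+1}=\alpha_t+C\sigma_t^2$, which stays below $1/2$.

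All terms of (C.2) lie in $\mathcal K$. So $y_i^+\in\mathcal K$ and $\|y_i^+\|\ge c\|\phi_i\|^2$. Together with $\|\phi_i^+\|\ge c\|y_i\|\|\phi_i\|$, this gives $b_i^+\ge c\|\phi_i\|b_i$. By (C.4),

$$
Q_i^+\le C\sigma_tb_i\|\phi_i\|(\sigma_t+1/d)\le\sigma_{t+1}b_i^+ .
$$

So the invariant persists. Put $M_t=\min_ib_i$.

**End of the proof.** In both cases $M_{t+1}\ge cM_t^{m-1}$. Since $M_T$ is large,

$$
M_{t_0}\ge2^{(m-1)^{t_0-T}}\gg n.
\tag{C.5}
$$

The last step uses $2^{t_0}\ge(\log n)^{2\log2}$ and $2\log2>1$.

For (b), suppose that $\mathrm{err}_t<c_0$ for all $t\le t_0$. By Lemma C.1, the assumption of this section holds. Then (C.5) contradicts the bound $\|x_i^{t_0}\|\le\sqrt n$.

For (c), let $K=1$. Then $X^t$ is proportional to the nonnegative vector $z^t$ defined by

$$
z^0=X^*,\qquad z_i^{t+1}=\frac1d\sum_{e\ni i}\prod_{j\in e\setminus i}z_j^t .
$$

This is (A.1) with $W_t=W$, so the argument for (C.5) applies to $z^t$ with no further assumption. At time $t_0$, some edge has all its entries at least $M_{t_0}/2$. Its smallest entry $s_t$ satisfies $s_{t+1}/R\ge(s_t/R)^{m-1}$. Hence $s_t\ge1.5^{(m-1)^{t-T}}$ for all $t\ge t_0$.

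A typical node has $Y_j(X^*)\le(1+o(1))\theta_j$. By induction, nodes at distance more than $t$ from $Z$ satisfy

$$
z_j^t\le\theta_j(1+o(1))^{(m-1)^t}\le\theta_{\max}\,1.1^{(m-1)^{t-T}},
$$

which is at most $s_t/n$ when $t\ge t_0$. So for $t_0\le t\le\sqrt d$, all but a fraction $o(1)$ of $\|z^t\|^2$ lies on the $o(n)$ nodes counted in (C.1). Since $X^*$ has bounded entries, the cosine of the angle between $z^t$ and $X^*$ is $o(1)$, uniformly in this range. ∎
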